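\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1.1in]{geometry}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ind}{\mathbf{1}}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{How much heterogeneity orients an edge? Sharp thresholds for multiple sparse DAGs with a common ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many heterogeneous datasets are needed to orient the edges of a sparse random directed acyclic graph (DAG) when the datasets share only a causal ordering. Take $K$ independent DAGs on $p$ nodes with edge probability $c/p$. Until $K$ reaches $\kappa_*\log p$, for an explicit constant $\kappa_*$, the other datasets orient only a vanishing fraction of additional edges in a given DAG. At this point the identifiable part of the ordering undergoes a discontinuous transition, and we compute the limiting fraction of unoriented edges beyond it. Pooling essential arrows, even with repeated use of Meek's rules, has a strictly larger threshold. Identifying one DAG completely takes many more datasets: for $K\sim tp\log^2p$, the number of its unoriented edges is asymptotically Poisson with mean $1/(16ct)$.
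\end{abstract}

\section{Introduction}

We consider $K$ causal DAGs on the same $p$ variables, each describing a different data source. Under faithfulness, each source reveals the Markov equivalence class of its own DAG. If the DAGs are known to share a causal ordering, one source can also settle the direction of an edge in another.

\citet{chang2026} develop this observation through joint order-based scores. They show that the ordering is determined up to two permutations once the union of the essential arrows contains a particular set of $p-1$ edges. For random DAGs with a fixed edge probability, $O(\log p)$ datasets suffice. Their simulations, however, use sparse DAGs with edge probability $3/(2p-2)$. In that regime their sufficient bound is of order $p^2\log p$, and the two-permutation conclusion fails whenever $K=o(p^2)$ (Remark~\ref{rem:order}). Yet a causal interpretation requires only the directions of the edges that are present. We therefore ask how many edges of one sparse DAG become identifiable through the other $K-1$ datasets.

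We answer this question for edge probability $c/p$. When $K\sim\kappa\log p$, the number of unoriented edges is $(\mu(\kappa)+o(1))p$ for an explicit function $\mu$ (Theorem~\ref{thm:log}). This function stays at its single-dataset value up to a critical constant $\kappa_*$. There the number of nodes known to precede the last node jumps from $o(p)$ to a positive fraction of $p$. When $K$ is a power of $p$, we again obtain exact asymptotics, and complete identification of one DAG occurs on the scale $K\asymp p\log^2p$ (Theorem~\ref{thm:poly}).

Essential arrows alone do not explain the transition. Suppose that a block of nodes is known to come early. This orients paths leaving the block, which lengthens the chains of oriented edges, which in turn can confirm that the block comes early. This apparently circular reasoning is valid (Lemma~\ref{lem:support}), and it succeeds before stepwise propagation of arrows does. We prove that pooling arrows across datasets and iterating the rules of \citet{meek1995} has a sharp threshold $\kappa_0>\kappa_*$ (Theorem~\ref{thm:meek}). Between the two thresholds, that procedure misses a linear number of identifiable edges.

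A common ordering is also assumed in the joint estimators of \citet{wang2020}, \citet{chen2021} and \citet{li2024}. In particular, \citet{chen2021} transfer the ordering from models with equal error variances to models that are not identifiable on their own. For a single random DAG, Markov equivalence has been studied at constant density \citep{katz2019}, under the uniform distribution \citep{schmid2022}, and in sparse models \citep{jahn2025,reisach2026}. To our knowledge, the sufficient bound of \citet{chang2026} is the only earlier result on the joint equivalence of several random DAGs.

The closest probabilistic work concerns the transitive closure of the ordered random graph of \citet{barak1984}. \citet{simon1993} describe the number of descendants of a node, and \citet{pittel2001} find a phase transition at edge probability $(\log p)/p$. That transition accounts for our logarithmic scale, but it involves no feedback, and the limiting fraction of descendants is continuous. The jump found here resembles the emergence of the $k$-core \citep{pittel1996}. Our proofs use the standard devices of path counting, switching, sprinkling and deferred decisions. The main difficulty is that the set of interest is a greatest fixed point, so it cannot be found by exploring outward from one node.

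\section{Edge identifiability under a common ordering}\label{sec:det}

\subsection{Preliminary}

Write $[p]=\{1,\dots,p\}$ and $[0]=\emptyset$. Let $G^{(1)},\dots,G^{(K)}$ be DAGs on $[p]$ whose edges all point from a smaller node to a larger one. A path $u-w-b$ is \emph{unshielded} if $u$ and $b$ are nonadjacent. It is a \emph{v-structure} if, in addition, it is oriented as $u\to w\leftarrow b$. Two DAGs are Markov equivalent exactly when their skeletons and v-structures agree \citep{verma1990}. An \emph{essential arrow} is an edge directed in the same way throughout the equivalence class. The essential arrows are obtained from the v-structures by applying Meek's rules exhaustively \citep{meek1995}.

Let $\cS$ be the set of orderings that, for every $k$, are consistent with some DAG Markov equivalent to $G^{(k)}$. By Lemma~1 of \citet{chang2026}, $\cS$ is the set of maximizers of any of their joint order-based scores. Orienting each skeleton according to an ordering $\sigma$ shows that $\sigma\in\cS$ if and only if the following hold for every $k$.
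\begin{itemize}
\item[(C1)] If $w\to b$ belongs to a v-structure of $G^{(k)}$, then $w$ precedes $b$ in $\sigma$.
\item[(C2)] If $u-w-b$ is unshielded in $G^{(k)}$ and is not a v-structure, then $w$ precedes at least one of $u,b$ in $\sigma$.
\end{itemize}

\subsection{Forced predecessors}

\begin{definition}
Write $u\prec v$ if $u$ precedes $v$ in every $\sigma\in\cS$, and let $H(v)=\{v\}\cup\{u:u\prec v\}$. An edge $u\to v$ is \emph{resolved} if $u\prec v$. Let $U$ be the number of unresolved edges of $G^{(1)}$.
\end{definition}

Thus $U=0$ means that the $K$ equivalence classes and the common ordering assumption determine $G^{(1)}$. For $K=1$, the variable $U$ counts the nonessential edges. Adding datasets can only enlarge $H(v)$ and reduce $U$.

Say that $T\subseteq[p]$ \emph{supports} $w$ if some graph has an edge $w\to b$ as in (C1) with $b\in T$, or a path $u-w-b$ as in (C2) with $u,b\in T$.

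\begin{lemma}\label{lem:support}
$H(v)$ is the largest set $T$ that contains $v$ and supports every node of $T\setminus\{v\}$.
\end{lemma}
\begin{proof}
See Section~\ref{app:det} in the supplement.
\end{proof}

The lemma adapts the elimination arguments of \citet{dor1992} and of \citet{mohring2004}, and serves only as a tool here. It shows that $H(v)$ can be computed by repeatedly deleting unsupported nodes other than $v$.

\begin{example}\label{ex:three}
Let $G^{(1)}$ be $1\to2\to3$ and $G^{(2)}$ be $2\leftarrow1\to3$. Neither graph has an essential arrow. However, the first prevents node $2$ from coming last, and the second prevents node $1$ from coming last. Hence $H(3)=[3]$, and both edges into node $3$ are resolved.
\end{example}

\section{Sharp thresholds for sparse random DAGs}

\subsection{Model specification}

From now on the graphs are independent, and each contains every edge $u\to v$ with $u<v$ independently with probability $\rho$, where $p\rho\to c\in(0,\infty)$. Limits are taken as $p\to\infty$, and ``w.h.p.'' means with probability tending to one. For $0\le x\le t\le y\le1$, define
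\begin{equation}\label{eq:def}
h_x(t)=e^{-ct}\exp\bigl(e^{-cx}-e^{-ct}\bigr),\qquad
s_x(t)=1-e^{-ct}h_x(t),\qquad
\Lambda(x,y)=c\int_x^y s_x(t)\,dt .
\end{equation}
Informally, $s_x(t)$ is the probability that a short edge near position $tp$ can be oriented within its own graph once the first $xp$ nodes are known to come early. With $K\sim\kappa\log p$, about $p^{\kappa\Lambda(x,y)}$ paths of such edges end at node $yp$ and stay above node $xp$. Raising $x$ shortens the available interval but makes more edges usable.

\subsection{Logarithmically many datasets}\label{sec:log}

\begin{lemma}\label{lem:lambda}
With $\alpha=e^{-cx}$ and $\beta=e^{-cy}$,
\[
\Lambda(x,y)=\log(\alpha/\beta)+1+\alpha-(1+\beta)e^{\alpha-\beta}.
\]
For each $y>0$, the function $\Lambda(\cdot,y)$ increases strictly up to a point of $(0,y)$ and then decreases strictly.
\end{lemma}
\begin{proof}
See Section~\ref{app:lambda} in the supplement.
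\end{proof}

Consequently, the constants
\[
\kappa_*=\frac1{\max_x\Lambda(x,1)},\qquad \kappa_0=\frac1{\Lambda(0,1)}
\]
satisfy $\kappa_*<\kappa_0$ for every $c>0$. With the convention $\sup\emptyset=0$, let
\[
x_\kappa(y)=\sup\{x\in[0,y]:\kappa\Lambda(x,y)>1\},\qquad
\mu(\kappa)=\int_0^1\bigl\{h_{x_\kappa(y)}(y)-e^{-cy}\bigr\}\,dy .
\]

\begin{theorem}\label{thm:log}
Suppose that $K\ge1$ and $K/\log p\to\kappa\in[0,\infty)$.
\begin{itemize}
\item[(1)] If $y\in(0,1]$ and $\kappa\max_x\Lambda(x,y)\ne1$, then the symmetric difference of $H(\lceil yp\rceil)$ and $[\lfloor x_\kappa(y)p\rfloor]$ has size $o_{\bbP}(p)$.
\item[(2)] $U/p\to\mu(\kappa)$ in probability.
\end{itemize}
\end{theorem}
\begin{proof}
See Sections~\ref{app:upper}--\ref{app:thm1} in the supplement.
\end{proof}

\begin{corollary}\label{cor:log}
For $\kappa\le\kappa_*$,
\[
\mu(\kappa)=\mu(0)=c^{-1}\bigl\{\exp(1-e^{-c})-2+e^{-c}\bigr\},
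\]
whereas $0<\mu(\kappa)<\mu(0)$ for $\kappa>\kappa_*$. At $\kappa_*$, the function $\kappa\mapsto x_\kappa(1)$ jumps from zero to the maximizer of $\Lambda(\cdot,1)$. Moreover, $U=o_{\bbP}(p)$ if and only if $K/\log p\to\infty$.
\end{corollary}
\begin{proof}
See Section~\ref{app:thm1} in the supplement.
\end{proof}

\subsection{The threshold for pooling essential arrows}\label{sec:meek}

The analysis of \citet{chang2026} uses the partial order generated by all essential arrows. We consider a stronger procedure, called \emph{propagation}. Start from the $K$ skeletons with their essential arrows, and repeat the following steps for as long as possible.
\begin{itemize}
\item[(P1)] In any graph, orient $u-v$ as $u\to v$ if the current arrows of all graphs together contain a directed path from $u$ to $v$.
\item[(P2)] Apply any of Meek's four rules within one graph.
\end{itemize}
Both steps are sound. Hence the number $U_{\rm prop}$ of edges of $G^{(1)}$ left undirected is at least $U$.

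\begin{theorem}\label{thm:meek}
Suppose that $K/\log p\to\kappa\in[0,\infty)$.
\begin{itemize}
\item[(1)] If $\kappa<\kappa_0$, then $U_{\rm prop}/p\to\mu(0)$ in probability.
\item[(2)] If $\kappa>\kappa_0$, then there is $\delta>0$ such that $U_{\rm prop}\le(\mu(0)-\delta)p$ w.h.p.
\end{itemize}
\end{theorem}
\begin{proof}
See Section~\ref{app:meek} in the supplement.
\end{proof}

For $\kappa_*<\kappa<\kappa_0$, heterogeneity therefore resolves a linear number of nonessential edges, and propagation finds only $o_{\bbP}(p)$ of them. So the incompleteness seen in Example~\ref{ex:three} also occurs, on a large scale, in typical instances.

\begin{example}
The simulation model of \citet{chang2026} has $c=3/2$. Then $\kappa_*\approx1.11$ and $\kappa_0\approx1.19$, and the limit of $|H(p)|/p$ jumps from $0$ to about $0.13$ at $\kappa_*$. As $c\to0$, we have $s_x(t)=c(t+x)+O(c^2)$. The ratio $\kappa_0/\kappa_*$ then tends to $4/3$, and the jump tends to $1/3$.
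\end{example}

\subsection{Polynomially many datasets}\label{sec:poly}

For $\gamma\in(0,2)$, let $g(\gamma)=\gamma(4-3\gamma)$ if $\gamma\le1$, and $g(\gamma)=(2-\gamma)^2$ if $\gamma\ge1$.

\begin{theorem}\label{thm:poly}
Suppose that $\log K/\log p\to\gamma\in(0,2)$, and put
\[
\lambda_p=g(\gamma)\,\frac{p\log^2p}{16cK}.
\]
Then $\bbE U\sim\lambda_p$. If $\lambda_p\to\infty$, then $U/\lambda_p\to1$ in probability. If $\lambda_p\to\lambda<\infty$, then $U$ converges in distribution to $\mathrm{Poisson}(\lambda)$. In particular, if $K\sim tp\log^2p$ with $t>0$, then
\[
\bbP\bigl(G^{(1)}\text{ is identified}\bigr)\to\exp\Bigl(-\frac1{16ct}\Bigr).
\]
\end{theorem}
\begin{proof}
See Section~\ref{app:poly} in the supplement.
\end{proof}

\begin{remark}[Edges versus orderings]\label{rem:order}
If $K=o(p^2)$, then w.h.p.\ no graph has two edges among the nodes $1,2,3$. All six arrangements of these nodes, followed by $4,\dots,p$, then satisfy (C1) and (C2). Thus, for $p\log^2p\ll K\ll p^2$, any given DAG is identified w.h.p., although the ordering is not determined up to two permutations.
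\end{remark}

\begin{remark}[Scope]
The results are asymptotic and concern identification from exact equivalence classes. A posterior distribution may favor the correct direction of an unresolved edge, because it averages over orderings. There is thus no conflict with the gains in estimation accuracy that \citet{chang2026} report for small $K$.
\end{remark}

\newpage
\appendix
\setcounter{lemma}{0}\renewcommand{\thelemma}{A\arabic{lemma}}
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}\LARGE Supplementary material\end{center}

\section{Proofs}

\subsection{Preliminary definitions and lemmas}

Intervals of nodes are integer intervals. An edge of $G^{(k)}$ carries the \emph{label} $k$, and edges with different labels are distinct. The \emph{column} $(k,w)$ consists of the indicators of all possible edges into $w$ in $G^{(k)}$. Different columns are independent. Put $r=\rho/(1-\rho)$. The positive constants $C,c_0,c_1,c_2$ depend only on $c$, and $p$ is taken sufficiently large.

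\medskip\noindent\textbf{Light nodes and tracing.}
Fix an integer $a\ge0$ and one graph. A node is \emph{$a$-light} if it and all its ancestors exceed $a$ and have at most one parent each. An edge is \emph{$a$-weak} if its head is $a$-light, and \emph{$a$-strong} otherwise. We omit $a$ when it is clear. The weak edges form a forest on the light nodes. Deleting weak edges does not change which nodes are light, because all descendants of a non-light node are non-light.

To \emph{trace} from a node $w>a$, pass to the parent for as long as the current node exceeds $a$ and has exactly one parent. The trace ends in $[a]$, or at a node above $a$ with several parents, or at a node above $a$ with no parent. The last case occurs exactly when $w$ is light. Call a path unshielded if all its consecutive triples are unshielded. A traced path has this property.

\begin{lemma}\label{lem:path}
Let $z_0\to\dots\to z_m$, $m\ge1$, be an unshielded path in one graph. In every $\sigma\in\cS$, the last of these nodes is $z_0$ or $z_m$. It is $z_m$ if $z_0\to z_1$ belongs to a v-structure.
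\end{lemma}
\begin{proof}
Condition (C2) excludes the inner nodes. In the second statement, (C1) also excludes $z_0$.
\end{proof}

\begin{lemma}\label{lem:one}
The following hold in a single random graph.
\begin{itemize}
\item[(i)] A given node ends a directed path with $\ell$ edges with probability at most $(\rho p)^\ell/\ell!$. Its expected numbers of ancestors and of descendants, including itself, are at most $e^{\rho p}$. A given node outside a fixed set $X$ has an ancestor in $X$ with probability at most $\rho|X|e^{\rho p}$.
\item[(ii)] For $w>a$, the probability $h(a,w)$ that $w$ is $a$-light satisfies, uniformly in $a$ and $w$,
\begin{equation}\label{eq:rec}
h(a,w)=(1-\rho)^{w-1}\Bigl(1+r\sum_{a<z<w}h(a,z)\Bigr)=h_{a/p}(w/p)+o(1).
\end{equation}
\item[(iii)] Let $a\ge2$, $u\in[a]$ and $R\subseteq(a,p]$. With probability at least $c_0a|R|/p^2$, some edge from $u$ to $R$ belongs to a v-structure.
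\end{itemize}
\end{lemma}
\begin{proof}
Part (i) follows by counting increasing sequences of nodes. For (ii), a node $w>a$ is light exactly when it has no parent, or has a single parent and that parent is light. This gives the recursion. Its solution is
\[
h(a,w)=(1-\rho)^{w-1}\prod_{a<z<w}\{1+r(1-\rho)^{z-1}\},
\]
which has the stated limit. For (iii), $u$ has a child in $R$ with probability $1-(1-\rho)^{|R|}$. Given the least such child $b$, each other node of $[a]$ is independently, with probability $\rho(1-\rho)$, a parent of $b$ that is nonadjacent to $u$.
\end{proof}

\noindent\textbf{A growth estimate.}
The next lemma concerns the birth process used to study the transitive closure \citep{simon1993,pittel2001}. We need a version with random rates.

\begin{lemma}\label{lem:birth}
Let $0<q<1$. Let $N_0=1,N_1,\dots,N_m$ be adapted to a filtration $(\cF_j)$, with increments in $\{0,1\}$. Suppose that $\zeta_j\in[0,1]$ is $\cF_{j-1}$-measurable and
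\[
\bbP(N_j=N_{j-1}+1\mid\cF_{j-1})\ge\zeta_j\{1-(1-q)^{N_{j-1}}\}.
\]
Then $\bbE\bigl[(1-q)^{N_m/2}\exp(\tfrac q2\sum_j\zeta_j)\bigr]\le2q^{-1/2}$.
\end{lemma}
\begin{proof}
Put $d_i=1-(1-q)^i$ and $\varphi(n)=\prod_{i=1}^{n-1}\{1-q/(2d_i)\}$. Then
\[
\bbE[\varphi(N_j)\mid\cF_{j-1}]\le(1-q\zeta_j/2)\,\varphi(N_{j-1}),
\]
so $\bbE[\varphi(N_m)\exp(\frac q2\sum_j\zeta_j)]\le1$. Since $d_i-q=(1-q)d_{i-1}$, for $n\ge2$ we have
\[
\varphi(n)^2\ge\frac14\prod_{i=2}^{n-1}\Bigl(1-\frac q{d_i}\Bigr)=\frac{q(1-q)^{n-2}}{4d_{n-1}}\ge\frac{q(1-q)^n}4 .
\]
The last bound also holds for $n=1$.
\end{proof}

Consider one ordered random graph with edge probability $q$, and let $Q(q,W)$ be the probability that it has no directed path from $u$ to $u+W$. Expose the ancestors of $u+W$ in decreasing order. Their number grows as in Lemma~\ref{lem:birth} with $\zeta_j=1$, and $Q(q,W)=\bbE(1-q)^{N_{W-1}}$. Considering also the paths with at most two edges, we obtain
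\begin{equation}\label{eq:Q}
Q(q,W)\le\min\bigl\{2q^{-1/2}e^{-q(W-1)/2},\ (1-q)(1-q^2)^{W-1}\bigr\}.
\end{equation}

\subsection{Proofs in Section~\ref{sec:det}}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:support}]
Suppose that $T$ contains $v$ and supports all its other nodes. By (C1) and (C2), the last node of $T$ in any $\sigma\in\cS$ is $v$. Hence $T\subseteq H(v)$.

Now choose $\sigma\in\cS$ in which $v$ occurs as early as possible, and let $T$ be the initial segment of $\sigma$ ending at $v$. Then $H(v)\subseteq T$. Suppose that $T$ does not support some $w\in T\setminus\{v\}$, and move $w$ to the position just after $v$. Each constraint requiring $w$ to precede another node can be met by a node outside $T$, so it still holds. The remaining constraints are preserved because $w$ has only moved later. This contradicts the choice of $\sigma$. So $T$ supports every node of $T\setminus\{v\}$, and $T=H(v)$.
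\end{proof}

\subsection{Proofs in Section~\ref{sec:log}}

\subsubsection{Proof of Lemma~\ref{lem:lambda}}\label{app:lambda}

Substituting $u=e^{-ct}$ in \eqref{eq:def} gives $\Lambda(x,y)=\log(\alpha/\beta)-\int_\beta^\alpha ue^{\alpha-u}du$, which is the stated formula. It is strictly concave in $\alpha\in[\beta,1]$. Its derivative is $1/\beta-\beta>0$ at $\alpha=\beta$ and $2-(1+\beta)e^{1-\beta}<0$ at $\alpha=1$. \qed

\subsubsection{An upper bound on the forced predecessors}\label{app:upper}

In this section and the next, $K/\log p\to\kappa\in(0,\infty)$ and $v=\lceil yp\rceil$. For $Z\subseteq(a,p]$, call a set $T$ with $Z\subseteq T\subseteq(a,p]$ \emph{admissible for $Z$} if every $w\in T\setminus Z$ satisfies one of the following.
\begin{itemize}
\item[(S)] An $a$-strong edge leads from $w$ to a node of $T$.
\item[(W)] Two $a$-weak edges with the same label join $w$ to nodes of $T$.
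\end{itemize}
Unions of admissible sets are admissible. Let $\cC_a(Z)$ be the largest one, and write $\cC_a=\cC_a(\{v\})$. In (W), at least one of the two edges leaves $w$. Hence $\cC_a\subseteq(a,v]$.

\begin{lemma}\label{lem:relax}
For $a'<a<v$, we have $\cC_{a'}\setminus[a]\subseteq\cC_a$. For $0\le a<v$, we have $H(v)\setminus[a]\subseteq\cC_a$.
\end{lemma}
\begin{proof}
Let $T$ be $\cC_{a'}$ or $H(v)$, and let $w\in T\setminus[a]$ with $w\ne v$. Every $a$-light node is $a'$-light. By the definition of $\cC_{a'}$ or by Lemma~\ref{lem:support}, there is a graph in which $w$ has either a child in $T$ that is not $a$-light, or two neighbors in $T$ of which at least one is a child. If the first alternative holds, so does (S). Otherwise $w$ has an $a$-light child, so $w$ is $a$-light. The two edges are then $a$-weak and have their ends in $T\setminus[a]$, which gives (W).
\end{proof}

The key step is to show that $\cC_a$ cannot have a small positive density. Let $F_k$ be the forest of weak edges of $G^{(k)}$ with both ends in $\cC_a$.

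\begin{lemma}\label{lem:gap}
Let $0\le x<y$ and $a=\lfloor xp\rfloor$.
\begin{itemize}
\item[(i)] For each $\varepsilon>0$ there is $\eta=\eta(c,\kappa,\varepsilon)>0$ with the following property. If $\kappa\Lambda(x,y)\le1-\varepsilon$, then $\bbP(\delta p<|\cC_a|\le\eta p)\to0$ for every $\delta>0$.
\item[(ii)] For every $\eta>0$, $\bbP(|\cC_a|\le\eta p\text{ and }v\text{ is not isolated in }F_1)\le C\eta$.
\end{itemize}
\end{lemma}
\begin{proof}
Consider labelled directed paths in $(a,v]$ that end at $v$. An edge of such a path is \emph{fresh} if it is the first edge or its label differs from that of the preceding edge. Let $J$ be the number of fresh weak edges. A \emph{witness path} is such a path inside $\cC_a$ in which the tail of each weak edge with label $k$ has degree at least two in $F_k$. By (S) and (W), a witness path starts at every node of $\cC_a$.

\medskip\noindent\textbf{Step 1: paths with few weak edges.}
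The expected number of labelled paths with $m$ edges ending at $v$ is at most $(K\rho p)^m/m!$. Paths with $m>\log^2p$ therefore contribute $o(1)$. Fix a shorter path and condition on its presence.

Examine its fresh edges in order, starting from the beginning of the path. For a fresh edge $w\to b$ with label $k$, reveal column $(k,b)$ and trace from $w$ in $G^{(k)}$. Give up after $\log p$ steps, or on moving to a node that lies on the path or was examined earlier. Columns $(k,b)$ and $(k,w)$ have not been examined before, and the only conditioned entry in them is $w\to b$; for $(k,w)$ this uses freshness. There are $O(\log^3p)$ nodes to avoid. By Lemma~\ref{lem:one}(i), the edge is found to be weak with conditional probability at least
\[
(1-\rho)^{b-2}h(a,w)-o(1)\ \ge\ 1-s_x(w/p)-c(b-w)/p-o(1).
\]

Fix $\xi\in(0,1)$ and give each path the weight $\xi^J$. Each edge has at most one label that makes it non-fresh, and $K\to\infty$. After summing over labels, a step $w\to b$ thus contributes to the expected total weight a factor of at most
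\[
K\rho\{s_x(w/p)+2\xi+c(b-w)/p\}\le K\rho\{s_x(w/p)+2\xi\}\,e^{c(b-w)/(\xi p)} .
\]
Summing over the node sets of paths bounds the expected total weight by
\[
o(1)+e^{c/\xi}\prod_{a<w<v}\bigl[1+K\rho\{s_x(w/p)+2\xi\}\bigr]\le p^{\kappa\Lambda(x,y)+2\kappa c\xi+o(1)} .
\]
Choose $\xi$ and $\theta>0$ with $2\kappa c\xi+\theta\log(1/\xi)<\varepsilon$. Under the hypothesis of (i), the expected number of paths with $J\le\theta\log p$ is then $o(p)$.

\medskip\noindent\textbf{Step 2: attaching branches.}
Take a witness path with $J>\theta\log p$, and process its fresh weak edges in order. Let the current edge have tail $w$ and label $k$. Skip it if $w$ is the final node of an earlier branch. Otherwise leave $w$ along a second edge of $F_k$; by freshness, this is not a path edge. Continue in $F_k$ without backtracking, and stop on first reaching a path node, an inner node of an earlier branch, or a leaf of $F_k$. This walk is the \emph{branch} at $w$.

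The branches and the path are edge-disjoint. Indeed, every node of the path or of an earlier branch with label $k$ is of one of the three stopping types, so it is not an inner node of the new branch. This handles branches with at least two edges. A branch with a single edge could share it with an earlier branch only if that branch ended at $w$, which was excluded.

Each branch causes at most one skip, so there are at least $j=\lceil(\theta/2)\log p\rceil$ branches. Keep the first $j$. Let $Z$ consist of the path nodes and the inner nodes of these branches.

\medskip\noindent\textbf{Step 3: switching.}
Delete the final edge of each kept branch. We claim that $\cC_a(Z)$, computed after the deletion, equals the original $\cC_a$.

Before the deletion $\cC_a(Z)=\cC_a$, because $v\in Z\subseteq\cC_a$. The deletion preserves all strong edges and only removes weak ones, so it cannot enlarge $\cC_a(Z)$. Conversely, each end of a deleted edge with label $k$ lies in $Z$ or is a leaf of $F_k$. A leaf of $F_k$ does not satisfy (W) through the label $k$. Hence the original $\cC_a$ is still admissible for $Z$, which proves the claim.

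Now fix the labelled path, the starting nodes of the branches, and their sequences of inner nodes. Suppose that the path has $m$ edges and the branches have $\ell$ inner nodes in total. These data determine $Z$ and the set $E$ of $m+\ell$ edges that are kept. For fixed final nodes $z_1,\dots,z_j$, the deletion is an injective map on configurations, and the original configuration has $r^j$ times the probability of its image. The image contains $E$ and satisfies $z_1,\dots,z_j\in\cC_a(Z)$. Summing over the final nodes, the probability that these data arise and $|\cC_a|\le\eta p$ is at most
\[
r^j\,\bbE\Bigl[\ind\{E\text{ is present},\ |\cC_a(Z)|\le\eta p\}\,|\cC_a(Z)|^j\Bigr]\le\rho^{m+\ell}(r\eta p)^j .
\]

Along a path in $F_k$ the nodes first decrease and then increase, since no node has two parents. So a branch has at most $(2p)^i/i!$ possible sequences of $i$ inner nodes, and summing over these gives a factor $e^{2\rho p}$ per branch. There are at most $2^m$ choices of starting nodes. Therefore
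\begin{align*}
&\bbP\bigl(|\cC_a|\le\eta p\text{ and some witness path has }J>\theta\log p\bigr)\\
&\qquad\le\sum_{m\ge0}\frac{(2K\rho p)^m}{m!}\bigl(e^{2\rho p}r\eta p\bigr)^j\le p^{2\kappa c+o(1)}(C\eta)^j .
\end{align*}
This tends to zero if $\eta$ is small in terms of $c,\kappa,\theta$. Together with Step 1 and Markov's inequality, it proves (i).

For (ii), use the trivial path $v$ and a single branch from $v$ to another leaf of $F_1$. The same switching gives the bound $e^{2\rho p}r\eta p\le C\eta$.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $0\le x<y$. If $\kappa\Lambda(x',y)<1$ for all $x'\in[x,y]$, then $|\cC_{\lfloor xp\rfloor}|=o_{\bbP}(p)$.
\end{lemma}
\begin{proof}
By compactness, a single $\eta$ works in Lemma~\ref{lem:gap}(i) for all $x'\in[x,y)$. Take $y>x_1>\dots>x_L=x$ with consecutive gaps at most $\eta/2$, and put $a_i=\lfloor x_ip\rfloor$. Trivially $|\cC_{a_1}|\le\eta p$. If $|\cC_{a_i}|\le\eta p$ w.h.p., then Lemma~\ref{lem:gap}(i) gives $|\cC_{a_i}|=o_{\bbP}(p)$. Lemma~\ref{lem:relax} then gives $|\cC_{a_{i+1}}|\le a_i-a_{i+1}+|\cC_{a_i}|\le\eta p$ w.h.p. The claim follows by induction.
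\end{proof}

\subsubsection{A lower bound on the forced predecessors}\label{app:lower}

Let $B\subseteq[a]$. An edge with tail above $a$ is \emph{$B$-usable} if it is the last edge of an unshielded path $z_0\to\dots\to z_m$ in its own graph such that $z_1>a$, and either $z_0\in[a]\setminus B$ or $z_0\to z_1$ belongs to a v-structure. Let $R(B)\subseteq(a,v]$ consist of $v$ and the nodes from which $v$ can be reached along $B$-usable edges. This set shrinks as $B$ grows.

\begin{lemma}\label{lem:sweep}
Let $0\le x\le x'<y$ with $x'>0$, and put $a=\lfloor xp\rfloor$ and $a'=\lfloor x'p\rfloor$. Suppose that $\kappa c\int_{x'}^ys_x(t)\,dt>1$. If $\eta>0$ is small enough and $B\subseteq[a]$ is deterministic with $|B|\le\eta p$, then $|R(B)\cap(a',v]|\ge p/\sqrt K$ w.h.p.
\end{lemma}
\begin{proof}
Choose $0<\delta<(1-e^{-cx'})/2$ with $\kappa c\int_{x'}^y(s_x(t)-\delta)\,dt>1$, and let $\ell$ be a large constant. Note that $s_x(t)\ge1-e^{-cx'}>2\delta$ for $t\ge x'$.

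We grow a set $R\subseteq R(B)$ from $\{v\}$ by processing $w=v-1,\dots,a'+1$. Some columns will be declared \emph{spent}. Stop permanently once $|R|\ge p/\sqrt K$, or once the number of trials (defined next) exceeds $K^{1/4}|R|$.

Skip $w$ if one of its columns is spent. Otherwise test, one at a time, the possible edges $w\to b$ in unspent columns $(k,b)$ with $b\in R$, until one is found. If one is found, run a \emph{trial} in its graph:
\begin{itemize}
\item reveal the parents of $b$ that are smaller than $w$;
\item trace from $w$, examining at most $\ell$ columns;
\item if the trace ends above $a$ at a node with several parents, reveal the column of its largest parent.
\end{itemize}
Abandon the trial if it needs a spent column. The columns examined in the trial, at most $\ell+2$ of them, become spent. The trial succeeds, and $w$ joins $R$, if the revealed entries show that $w\to b$ is $B$-usable.

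When $w$ is reached, all entries with tail at most $w$ in unspent columns are unrevealed. Before stopping, at most $(\ell+2)K^{1/4}|R|=o(p)$ columns are spent. Hence an unskipped node has a trial with conditional probability at least $1-(1-q)^{|R|}$, where
\[
q=1-(1-\rho)^{K-(\ell+2)K^{1/4}}\sim K\rho .
\]

We next bound the probability that a trial fails. If $b$ has a parent smaller than $w$, the largest such parent forms a v-structure with $w\to b$ unless it is adjacent to $w$. If $b$ has no such parent, the traced path followed by $w\to b$ is unshielded. Couple the trial with one in an unconditioned graph up to the first spent column. By Lemma~\ref{lem:one}, failure requires one of the following events.
\begin{itemize}
\item The node $b$ has no parent below $w$, and $w$ is light. This has probability $1-s_x(w/p)+o(1)$.
\item The trace ends in $B$ or is too long. This has probability at most $C\eta+(\rho p)^\ell/\ell!$.
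\item The two parents chosen to form a v-structure are adjacent, or a spent column is needed. This has probability $o(1)$.
\end{itemize}
For small $\eta$ and large $\ell$, each trial therefore succeeds with conditional probability at least $s_x(w/p)-\delta\ge\delta$.

The number of successes in the first $i$ trials dominates a sum $S_i$ of independent Bernoulli$(\delta)$ variables, simultaneously for all $i$. Since $\sup_ii/(1+S_i)<\infty$ almost surely, the second stopping rule is triggered with probability $o(1)$.

Apply Lemma~\ref{lem:birth} to $|R|$, with rate $s_x(w/p)-\delta$ at unskipped nodes before stopping and rate zero otherwise. If the process never stops, then only $o(p)$ nodes are skipped and $|R|<p/\sqrt K$. This event has probability at most
\[
2q^{-1/2}(1-q)^{-p/(2\sqrt K)}\exp\Bigl\{-\frac{qp}2\Bigl(\int_{x'}^y(s_x-\delta)-o(1)\Bigr)\Bigr\}
=p^{\frac12\{1-\kappa c\int_{x'}^y(s_x-\delta)\}+o(1)},
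\]
which tends to zero. So w.h.p.\ the process stops by the first rule.
\end{proof}

Usable edges rely on the nodes of $[a]\setminus B$, and these nodes must in turn be supported by $R(B)$. The next lemma finds a set $B$ for which both requirements hold.

\begin{lemma}\label{lem:lower}
If $0<x<y$, $\kappa\Lambda(x,y)>1$ and $a=\lfloor xp\rfloor$, then $|[a]\setminus H(v)|=o_{\bbP}(p)$.
\end{lemma}
\begin{proof}
Choose $\varepsilon>0$ with $(1-\varepsilon)\kappa\Lambda(x,y)>1$. Reserve $\lceil\varepsilon K\rceil$ graphs, and define $R(B)$ using only the others. Call $u\in[a]$ \emph{bad for $B$} if no edge from $u$ to $R(B)$ belongs to a v-structure of a reserved graph. A node that is bad for $B$ is bad for every superset of $B$.

Fix a small $\eta\in(0,x)$ and put $n=\lfloor\eta p\rfloor$. Starting from $B_0=\emptyset$, define $B_{i+1}=B_i\cup\{u_{i+1}\}$ for $i<n$. Here $u_{i+1}$ is the least node of $[a]\setminus B_i$ that is bad for $B_i$ or, if there is none, the least node of $[a]\setminus B_i$.

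We claim that $R(B_n)$ has the law of $R([n])$ and is independent of the reserved graphs. Let $\omega$ be the list of skeletons of the unreserved graphs. Usability involves only adjacencies and the directions of edges with an end above $a$. Thus $R_{\pi\omega}(\pi B)=R_\omega(B)$ for every permutation $\pi$ of $[a]$. The law of $\omega$ is invariant under these permutations. We may therefore write $\omega=\pi\omega_0$, where $\omega_0$ has the law of $\omega$, the permutation $\pi$ is uniform, and $\pi$, $\omega_0$ and the reserved graphs are independent.

Condition on $\omega_0$ and the reserved graphs. Since $R(B_i)=R_{\omega_0}(\pi^{-1}B_i)$, the values $\pi^{-1}(u_1),\dots,\pi^{-1}(u_i)$ determine $u_{i+1}$. Given these values, $\pi^{-1}(u_{i+1})$ is uniform among the remaining elements of $[a]$. Hence $\pi^{-1}B_n$ is a uniform $n$-subset, independent of $\omega_0$ and the reserved graphs. This proves the claim.

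By Lemma~\ref{lem:sweep} with $x'=x$, we have $|R(B_n)|\ge p/\sqrt K$ w.h.p. Given such a set, Lemma~\ref{lem:one}(iii) shows that each $u\in[a]$ is bad for $B_n$ with probability at most $\exp(-c_0\varepsilon\sqrt K\,a/p)=o(1)$. So w.h.p.\ fewer than $n$ nodes are bad for $B_n$. On this event there is $i<n$ for which no node of $[a]\setminus B_i$ is bad for $B_i$, since otherwise all of $u_1,\dots,u_n$ would be bad for $B_n$.

Put $T=([a]\setminus B_i)\cup R(B_i)$ and take $\sigma\in\cS$. By (C1), the last node of $T$ in $\sigma$ is not in $[a]\setminus B_i$. By Lemma~\ref{lem:path}, it is not in $R(B_i)\setminus\{v\}$. It is therefore $v$, so $T\subseteq H(v)$ and $|[a]\setminus H(v)|\le\eta p$. Finally, $\eta$ was arbitrarily small.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:log} and Corollary~\ref{cor:log}}\label{app:thm1}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
(1) By Lemma~\ref{lem:lambda}, $\kappa\Lambda(x,y)<1$ for all $x\in(x_\kappa(y),y]$. Lemma~\ref{lem:upper} gives
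\begin{equation}\label{eq:small}
|\cC_{\lfloor xp\rfloor}|=o_{\bbP}(p)\qquad\text{for every }x\in(x_\kappa(y),y).
\end{equation}
For $\kappa=0$, this follows by comparison with a small positive $\kappa$, since $\cC_a$ grows with $K$. Lemma~\ref{lem:relax} turns \eqref{eq:small} into the required upper bound on $H(v)$. If $x_\kappa(y)>0$, the lower bound follows from Lemma~\ref{lem:lower} by letting $x\uparrow x_\kappa(y)$.

(2) Let $U_v$ count the unresolved edges into $v$ in $G^{(1)}$. Let $I_v$ indicate that, in $G^{(1)}$, the node $v$ has a parent and is $a$-light for $a=\lfloor px_\kappa(v/p)\rfloor$. The function $x_\kappa$ is nondecreasing, and $\max_x\Lambda(x,y)$ is strictly increasing in $y$. Hence almost every $y$ is a continuity point of $x_\kappa$ that satisfies the hypothesis of (1). For such $y$ and $v=\lceil yp\rceil$, we show that $\bbP(U_v\ne I_v)\to0$.

Suppose that $I_v=1$, and let $u$ be the parent of $v$. Take $x\in(x_\kappa(y),y)$. The probability that $v$ is $a$-light but not $\lfloor xp\rfloor$-light tends to $h_{x_\kappa(y)}(y)-h_x(y)$, which vanishes as $x\downarrow x_\kappa(y)$. If $v$ is $\lfloor xp\rfloor$-light and $u\prec v$, then $u\in\cC_{\lfloor xp\rfloor}$, so $v$ is not isolated in the corresponding forest $F_1$. By \eqref{eq:small} and Lemma~\ref{lem:gap}(ii), this has probability $o(1)$. Thus $\bbP(I_v=1,\ U_v\ne1)\to0$.

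Suppose that $I_v=0$ and $v$ has a parent. If $v$ has several parents, they are pairwise nonadjacent except with probability $O(p^2\rho^3)$, and then $U_v=0$ by (C1). Otherwise, trace from $v$. If the trace ends above $a$ at a node with several parents, the two largest of them form a v-structure except with probability $\rho$. If it ends at $z\in[a]$, then $z\prec v$ except with probability $o(1)$. To see this, apply (1) to $G^{(2)},\dots,G^{(K)}$, and then apply Lemma~\ref{lem:one}(i) in $G^{(1)}$ to the exceptional set of $o_{\bbP}(p)$ nodes. In both cases Lemma~\ref{lem:path} resolves the edge into $v$. Thus $\bbP(I_v=0,\ U_v\ne0)\to0$.

Both $U_v$ and $I_v$ are at most the in-degree of $v$, whose second moment is bounded. Dominated convergence gives $\bbE\sum_v|U_v-I_v|=o(p)$. By \eqref{eq:rec}, $\bbE\sum_vI_v/p\to\mu(\kappa)$. Finally, $I_v$ is determined by the trace from $v$. By Lemma~\ref{lem:one}(i), the traces from two distinct nodes can be coupled with independent traces except with probability $O(1/p)$. Hence $\operatorname{Var}(\sum_vI_v)=O(p)$, and (2) follows.
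\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:log}]
For $\kappa\le\kappa_*$ we have $x_\kappa\equiv0$, and direct integration gives $\mu(0)$. For $\kappa>\kappa_*$ we have $x_\kappa(y)>0$ for $y$ near $1$, and $x_\kappa(y)<y$ for all $y>0$. The strict inequalities follow because $h_x(y)$ decreases strictly to $e^{-cy}$ as $x\uparrow y$. The jump follows from Lemma~\ref{lem:lambda}. As $\kappa\to\infty$, $x_\kappa(y)\uparrow y$ and so $\mu(\kappa)\to0$. The last assertion follows from the monotonicity of $U$ in $K$, passing to subsequences for necessity.
\end{proof}

\subsection{Proofs in Section~\ref{sec:meek}}\label{app:meek}

\begin{proof}[Proof of Theorem~\ref{thm:meek}(1)]
Theorem~\ref{thm:log} with $K=1$ gives $U_{\rm prop}\le\mu(0)p+o_{\bbP}(p)$. We prove the matching lower bound. For $\kappa=0$ it follows from $U_{\rm prop}\ge U$, so let $\kappa>0$. In this proof, light means $0$-light. Fix small $\varepsilon,\delta>0$.

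\medskip\noindent\textbf{Step 1: a dominating recursion.}
For $v=1,\dots,p$, we define a set $A(v)$ and mark some of the columns at $v$. Call an edge $w\to v$ of $G^{(k)}$ \emph{active} if $v$ has several parents in $G^{(k)}$ or $(k,w)$ is marked. Put
\[
A(v)=\{v\}\cup\bigcup\{A(w):w\to v\text{ is active in some graph}\}.
\]
Mark $(k,v)$ if it contains an active edge. If it contains none, mark it as a \emph{seed} when $|A(v)|\le p^{1-\varepsilon}$ and $v$ has a parent in $G^{(k)}$ that lies in $A(v)$.

Suppose that $\max_v|A(v)|\le p^{1-\varepsilon}$. Then $(k,v)$ is marked exactly when $v$ has a parent in $G^{(k)}$ lying in $A(v)$. We claim that every arrow $u\to v$ obtained from the v-structures by (P1) and (P2) satisfies $u\in A(v)$. Argue by induction on the number of steps. Step (P1) preserves the claim because $w\in A(v)$ implies $A(w)\subseteq A(v)$. Edges in v-structures are active. Meek's second, third and fourth rules orient $u\to v$ only if another arrow of the same graph enters $v$, so the edge is active. The first rule orients $u\to v$ only if an arrow of the same graph enters $u$. The column of $u$ is then marked, and the edge is again active.

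Thus every edge oriented by propagation lies in a marked column. By the proof of Theorem~\ref{thm:log}, $G^{(1)}$ has $\mu(0)p+o_{\bbP}(p)$ light nodes with a parent. It suffices to show that only $o_{\bbP}(p)$ of their columns are marked, and that $\max_v|A(v)|\le p^{1-\varepsilon}$ w.h.p.

\medskip\noindent\textbf{Step 2: there are few seeds.}
Let $\cF_v$ be generated by the columns at nodes $1,\dots,v$. If $(k,v)$ is a seed, then $A(v)$ equals the set obtained by ignoring that column. Given $\cF_{v-1}$ and the other columns at $v$, the probability of a seed is therefore at most $\rho p^{1-\varepsilon}$.

By induction, the column of every non-light node is marked. A light node with a marked column is a seed or descends from one in the same graph. By Lemma~\ref{lem:one}(i), the expected number of such nodes in each graph is $O(p^{1-\varepsilon})$. This is the first of the two required facts. Let $m_w$ be the fraction of marked columns at $w$. Since the graphs are independent and $K\to\infty$, it also follows that
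\begin{equation}\label{eq:marks}
\bbE\sum_w|m_w-1+h(0,w)|\le pK^{-1/2}+O(p^{1-\varepsilon})=o(p).
\end{equation}

\medskip\noindent\textbf{Step 3: the sets $A(v)$ stay small.}
Put $\theta=p^{-1+2\varepsilon}$, $f(w)=e^{\theta|A(w)|}-1$, $e_v=(1-\rho)^{v-2}$, and
\[
\Phi_v=K\rho\sum_{w<v}f(w)\{1+\delta-e_v(1-m_w)\}.
\]
The expression in braces is at least $\delta$. Let $\tau$ be the first $v\le p+1$ at which $\Phi_v>\delta^2$ or $\sum_{w<v}|m_w-1+h(0,w)|>\delta p$, with $\tau=\infty$ if there is none. Fix $v\le p$, work on the event $\{v<\tau\}\in\cF_{v-1}$, and write $\bbE'$ for expectation given $\cF_{v-1}$.

Let $1+Y_k$ be the product of $1+f(w)$ over the active edges $w\to v$ of $G^{(k)}$. The variables $Y_k$ are conditionally independent. A possible edge $w\to v$ is present and active with probability $\rho(1-e_v\ind\{(k,w)\text{ is unmarked}\})$. Put $\xi=\rho\sum_{w<v}f(w)$, so that $\xi\le\delta/K$. In the expansion of $\bbE'Y_k$, the terms involving several edges total at most $\sum_{j\ge2}\xi^j/j!\le\delta\xi$. Hence $\sum_k\bbE'Y_k\le\Phi_v$. The variable $\bar f=e^\theta\prod_k(1+Y_k)-1$ thus satisfies
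\[
f(v)\le\bar f,\qquad \bbE'\bar f\le e^{\theta+\Phi_v}-1\le(1+\delta)(\theta+\Phi_v).
\]

Write $\bar f=\bar f_k+(1+\bar f_k)Y_k$, where $\bar f_k$ omits the $k$th factor. Let $\pi_k$ be the conditional probability that $(k,v)$ contains an active edge. The bound on seeds gives
\[
\bbE'\bigl[\bar f\,\ind\{(k,v)\text{ is marked}\}\bigr]\le(\pi_k+\rho p^{1-\varepsilon})\,\bbE'\bar f+2\,\bbE'Y_k .
\]
A column has no active edge exactly when it is empty or its only edge comes from a node with an unmarked column. By \eqref{eq:rec} and $v<\tau$,
\[
\frac1K\sum_k(1-\pi_k)=(1-\rho)^{v-1}\Bigl(1+r\sum_{w<v}(1-m_w)\Bigr)\ge h(0,v)-C\delta .
\]
Combine these estimates with $K\to\infty$ and $1-e_{v+1}h(0,v)=s_0(v/p)+o(1)$. This yields
\[
\bbE'\bigl[f(v)\{1+\delta-e_{v+1}(1-m_v)\}\bigr]\le\{s_0(v/p)+C\delta\}(\theta+\Phi_v).
\]
In passing from $\Phi_v$ to $\Phi_{v+1}$, each old term grows by a factor of at most $1+\rho/\delta$. Consequently,
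\[
\bbE'[\theta+\Phi_{v+1}]\le(\theta+\Phi_v)\bigl[1+\rho/\delta+K\rho\{s_0(v/p)+C\delta\}\bigr].
\]
Iterating for the stopped process, with $\Phi_1=0$, gives
\[
\bbE\,\Phi_{\min(\tau,p+1)}\le p^{-1+2\varepsilon+\kappa\Lambda(0,1)+C\kappa\delta+o(1)} .
\]
Since $\kappa\Lambda(0,1)<1$, this is $o(1)$ for small $\varepsilon$ and $\delta$. Together with \eqref{eq:marks}, it shows that $\tau=\infty$ w.h.p. In that case $f(w)\le\delta/(K\rho)\le p$ for every $w$, and so $|A(w)|\le\theta^{-1}\log(p+1)\le p^{1-\varepsilon}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meek}(2)]
Choose $0<x'<y_0<1$ and $\varepsilon>0$ with $(1-\varepsilon)\kappa c\int_{x'}^{y_0}s_0(t)\,dt>1$, and put $a'=\lfloor x'p\rfloor$. Set $G^{(1)}$ aside and reserve $\lceil\varepsilon K\rceil$ further graphs. Fix $y\ge y_0$, and apply Lemma~\ref{lem:sweep} to the remaining graphs with $x=0$ and $B=\emptyset$. The usable edges are now essential arrows, by Lemma~\ref{lem:path} for a single graph. Applying Lemma~\ref{lem:one}(iii) to the reserved graphs, we find that all but $o_{\bbP}(p)$ nodes of $[a']$ have a path of essential arrows to $\lceil yp\rceil$.

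Now consider the edges $u\to v$ of $G^{(1)}$ for which $v\ge y_0p$, $u\le a'$, $u$ has no parent, and $u$ is the only parent of $v$. Reversing such an edge creates no cycle and preserves all v-structures, so it is not essential. By independence of the columns, w.h.p.\ $[a']$ contains linearly many parentless nodes, and there are then linearly many such edges. Since $G^{(1)}$ is independent of the paths found above, dominated convergence shows that (P1) orients all but $o_{\bbP}(p)$ of these edges.
\end{proof}

\subsection{Proofs in Section~\ref{sec:poly}}\label{app:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Put
\[
M=\frac1{2K\rho^2}=p^{2-\gamma+o(1)},\quad i_0=\sqrt M\log^{3/4}p,\quad i_1=\frac{\min(p,M)}{\log p},\quad W_v=\frac Mv\log\frac Mv .
\]
Let $\cP$ be the set of pairs $(u,v)$ with $i_0\le v\le i_1$ and $0<v-u\le W_v$. Uniformly in this range, $W_v\to\infty$ and $W_v=o(v)$. Hence
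\[
|\cP|\sim\frac M2\Bigl(\log^2\frac M{i_0}-\log^2\frac M{i_1}\Bigr)\sim\frac{g(\gamma)}8M\log^2p,\qquad \rho|\cP|\sim\lambda_p .
\]
The number $Y$ of edges of $G^{(1)}$ in $\cP$ is binomial with parameters $|\cP|$ and $\rho$. All assertions follow once we show that
\begin{equation}\label{eq:L1}
\bbE|U-Y|=o(\rho|\cP|).
\end{equation}
Fix $\varepsilon\in(0,1/2)$.

\medskip\noindent\textbf{Step 1: most edges in $\cP$ are unresolved.}
Let $(u,v)\in\cP$ with $W=v-u\le(1-\varepsilon)W_v$, and condition on $u\to v\in G^{(1)}$. If $u\prec v$, then Lemma~\ref{lem:support} provides a labelled directed path from $u$ to $v$ in which each edge $w\to b$ has a \emph{companion} in its own graph. A companion is another edge into $b$, an edge into $w$, or another edge from $w$ into $(u,v]$. Each edge has at most $2v+W$ possible companions.

The path consisting of the conditioned edge qualifies with probability at most $\rho(2v+W)=o(1)$. On any other path, call an edge \emph{new} if its label is not $1$ and has not occurred earlier on the path. A companion of a new edge is not a path edge, and distinct new edges lie in independent graphs. After summing over its label, a new edge therefore contributes a factor of at most $\bar q=K\rho^2(2v+W)$.

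The first edge contributes at most $\bar q+\rho$. If $j$ of the later edges are new, each remaining edge contributes at most $(j+2)\rho$. Summing over the tails of the later edges bounds the expected number of qualifying paths by
\[
(\bar q+\rho)\sum_{j\ge0}\frac{(\bar qW)^j}{j!}e^{(j+2)\rho W}=(\bar q+\rho)\exp\bigl(2\rho W+\bar qWe^{\rho W}\bigr).
\]
Here $\rho\le\bar q\sim v/M$, $v/M\le1/\log p$ and $\rho W\to0$. The bound is thus $O((v/M)^{\varepsilon/2})=o(1)$, uniformly. It follows that the expected number of resolved edges of $G^{(1)}$ in $\cP$ is at most $(\varepsilon+o(1))\rho|\cP|$.

\medskip\noindent\textbf{Step 2: distant pairs are ordered.}
In the rest of the proof we use only $G^{(2)},\dots,G^{(K)}$, and write $\prec'$ for the resulting relation. For $i_0/10\le a<w<b$, let $D_a(w,b)$ count the graphs in which $w$ and $b$ have different sets of parents in $[a]$. Let $D'_a(w,b)$ count those in which some node of $[a]$ is a parent of $b$ but not of $w$. These variables are binomial, with success probabilities
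\[
1-\{1-2\rho(1-\rho)\}^a\qquad\text{and}\qquad1-\{1-\rho(1-\rho)\}^a .
\]
Their means are at least a positive power of $p$. By Chernoff's bound, with probability $1-o(p^{-3})$ each of them is at least $1-\varepsilon$ times its mean, simultaneously for all $a,w,b$.

Condition on the edges leaving $[a]$, and suppose that the bounds for this $a$ hold. The events that $w\to b$ occurs in one of the graphs counted by $D'_a(w,b)$ are independent over pairs. Each has probability at least $1-e^{-c_1a/M}$ and implies $w\prec'b$ by (C1). So \eqref{eq:Q} applies to paths of such edges.

If $z\ge i_0/8$ and $z\le(1-\varepsilon)w$, take $a=z-1$. Since $w-z\ge\varepsilon z$, we obtain $\bbP(z\not\prec'w)\le\exp\{-\Omega(\log^{3/2}p)\}$. If $z<i_0/8$, Lemma~\ref{lem:one}(iii) gives the same bound on the probability that no edge from $z$ to $(i_0/8,i_0/4]$ belongs to a v-structure. By transitivity and a union bound, with probability $1-o(p^{-3})$,
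\begin{equation}\label{eq:far}
z\prec'w\quad\text{whenever }w\ge i_0/2\text{ and }z\le(1-\varepsilon)w .
\end{equation}

\medskip\noindent\textbf{Step 3: few pairs outside $\cP$ are unordered.}
Let $v\ge i_0$ and $(1-\varepsilon)v<u<v$, and take $a=\lfloor(1-\varepsilon)^2v\rfloor$. Suppose that \eqref{eq:far} holds, that $u\le w<b\le v$, and that $w\to b$ occurs in a graph counted by $D_a(w,b)$. Then some $z\in[a]$ is a parent of exactly one of $w$ and $b$ in that graph. If it is a parent of $b$, then $w\prec'b$ by (C1). If it is a parent of $w$, then $z\prec'w$, and $w\prec'b$ by (C2).

The conditional independence used in Step 2 now gives, for all $v\ge i_0$ and $u<v$,
\[
\bbP(u\not\prec'v)\le Q(q_v,v-u)+o(p^{-3}).
\]
Here we may take $q_v=(1-\varepsilon)^4v/M$ for $v\le i_1$, and $q_v=1-e^{-c_2v/M}$ for $v>i_1$. For any $W_0\ge0$, the two bounds in \eqref{eq:Q} yield
\[
\sum_{W>W_0}Q(q,W)\le\Bigl(\frac1q\log\frac1q-W_0\Bigr)_++\frac Cq,
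\qquad\sum_{W\ge1}Q(q,W)\le\frac{1-q}{q^2}.
\]
We sum $\bbP(u\not\prec'v)$ over the pairs $u<v$ outside $\cP$, in four ranges of $v$.
\begin{itemize}
\item For $v<i_0$, there are at most $i_0^2=M\log^{3/2}p$ pairs.
\item For $i_0\le v\le i_1$, the first bound with $W_0=W_v$ gives $(O(\varepsilon)+o(1))W_v$ for each $v$.
\item For $i_1<v\le\min(p,M)$, the first bound with $W_0=0$ gives $O((M/v)\log p)$ for each $v$. The total is $O(M\log p\log\log p)$.
\item For $v>M$, the second bound gives $O(e^{-c_2v/M})$ for each $v$. The total is $O(M)$.
\end{itemize}
The sum is therefore $(O(\varepsilon)+o(1))|\cP|$. The relation $\prec'$ is independent of $G^{(1)}$ and is contained in $\prec$. So the expected number of unresolved edges of $G^{(1)}$ outside $\cP$ is at most $(O(\varepsilon)+o(1))\rho|\cP|$. Combining this with Step 1 and letting $\varepsilon\downarrow0$ proves \eqref{eq:L1}.
\end{proof}

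\end{document}
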